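\documentclass[preprint,3p,11pt,authoryear]{elsarticle}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{notation}{Notation}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rd}{\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{Elementary proofs of the local normal approximation and the probability metric bounds for the matrix-variate \texorpdfstring{$T$}{T} distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the expansion of \citet{Ouimet2022a} for the log-ratio of the matrix-variate $T$ density to the normal density with matching covariances. The proof needs neither Stirling's formula nor computer algebra, and it works on the whole space rather than in the bulk. We also obtain the accompanying probability metric bounds by minimizing a convex function of one variable, with no moment or tail estimate. These bounds come with an explicit constant and hold for all degrees of freedom $\nu>2$.
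\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $d,m\in\N$ and $\nu>2$, and let $\Sigma$ and $\Omega$ be symmetric positive definite matrices of orders $d$ and $m$. The centered matrix-variate $T$ distribution $T_{d,m}(\nu,\Sigma,\Omega)$ has density
\begin{equation}\label{eq:T}
K_{\nu,\Sigma,\Omega}(X)
:= \Bigg\{\prod_{j=0}^{d-1}\frac{\Gamma(\frac12(\nu+m+j))}{\Gamma(\frac12(\nu+j))}\Bigg\}
\frac{|\mathrm{I}_d+\nu^{-1}\Sigma^{-1}X\Omega^{-1}X^{\top}|^{-(\nu+m+d-1)/2}}
{(\nu\pi)^{md/2}\,|\Sigma|^{m/2}\,|\Omega|^{d/2}}
\end{equation}
on $\R^{d\times m}$, where the product is the usual ratio of multivariate gamma functions written out. The centered matrix-variate normal distribution has density
\begin{equation}\label{eq:normal}
g_{\Sigma,\Omega}(X)
:= \frac{\exp\big(-\frac12\tr(\Sigma^{-1}X\Omega^{-1}X^{\top})\big)}
{(2\pi)^{md/2}\,|\Sigma|^{m/2}\,|\Omega|^{d/2}}.
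\end{equation}
See Chapters~2 and~4 of \citet{GuptaNagar1999}, whose $T$ distribution differs from \eqref{eq:T} by a scale factor $\sqrt{\nu}$. Write $\PP$ for the law with density \eqref{eq:T}, and $\QQ$ for the law of $Y\sqrt{\nu/(\nu-2)}$ when $Y$ has density \eqref{eq:normal}. These two laws have the same covariances, and our object of study is
\begin{equation}\label{eq:L}
L_\nu(X) := \log\frac{\rd\PP}{\rd\QQ}(X)
= \log\Bigg(\frac{[\nu/(\nu-2)]^{md/2}\,K_{\nu,\Sigma,\Omega}(X)}
{g_{\Sigma,\Omega}(X/\sqrt{\nu/(\nu-2)})}\Bigg).
\end{equation}

Our first aim is a simpler proof of the main theorem of \citet{Ouimet2022a}, which expands $L_\nu$ through order $\nu^{-3}$ (Theorem~\ref{thm:local} below). The original proof is the only one we know of. It applies Stirling's series to each gamma function in \eqref{eq:T} and re-expands in $\nu^{-1}$, which produces polynomials of degree up to three in $j,d,m$. It also passes through rescaled eigenvalues, whose coefficients need four more expansions, and it leaves the final simplification to \texttt{Mathematica}. We too start by diagonalizing and taking logarithms, but we then split the normalizing constant into $md$ factors, one for each matrix entry. The identity
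\begin{equation}\label{eq:Germain}
\big(x^2-x+\tfrac12\big)\big(x^2+x+\tfrac12\big)=x^4+\tfrac14
\end{equation}
determines each factor to the required precision. By symmetry, the only sum left to evaluate is the variance of a discrete uniform distribution.

Our second aim is a simpler proof of the bounds of \citet{Ouimet2022a} on the distance between $\PP$ and $\QQ$ (Theorem~\ref{thm:metric} below). The original argument combines the expansion with a truncated Kullback--Leibler inequality, a Wishart mixture representation, a large deviation bound for eigenvalues, and moments of Wishart and inverse Wishart matrices. We replace all of this by a pointwise lower bound on $L_\nu$.

Section~\ref{sec:results} contains the statements and a discussion of related work, and Section~\ref{sec:proofs} contains the proofs. They use one short lemma on the gamma function, which is proved in \ref{sec:technical}. No result from the references is assumed.

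\begin{notation}
We write $|\cdot|$ for the determinant of a matrix and $\tr(\cdot)$ for its trace. For $X\in\R^{d\times m}$, let $\Delta_X:=\Sigma^{-1/2}X\Omega^{-1/2}$, let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Delta_X\Delta_X^{\top}$, and put
\[
t_n:=\tr\big((\Delta_X\Delta_X^{\top})^n\big)=\lambda_1^n+\dots+\lambda_d^n .
\]
The symbol $\OO_{d,m}(w)$ stands for a quantity of absolute value at most $Cw$ for all $\nu\ge\nu_0$, where $C$ and $\nu_0$ depend only on $d$ and $m$.
\end{notation}

\section{Main Results}\label{sec:results}

Theorem~1 of \citet{Ouimet2022a} asserts the following expansion on the bulk $\{\lambda_1\le\eta^2\nu^{1/2}\}$, for fixed $\eta\in(0,1)$. This restriction turns out to be unnecessary.

\begin{theorem}\label{thm:local}
Let $d,m\in\N$. As $\nu\to\infty$, uniformly in $\Sigma$, $\Omega$ and $X\in\R^{d\times m}$,
\begin{equation}\label{eq:expansion}
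\begin{aligned}
L_\nu(X)
&=\nu^{-1}\Big\{\frac{t_2}{4}-\frac{m+d+1}{2}\,t_1+c_1\Big\}
+\nu^{-2}\Big\{-\frac{t_3}{6}+\frac{m+d-1}{4}\,t_2+c_2\Big\}\\
&\quad+\nu^{-3}\Big\{\frac{t_4}{8}-\frac{m+d-1}{6}\,t_3+c_3\Big\}
+\OO_{d,m}\Big(\frac{1+t_5}{\nu^4}\Big),
\end{aligned}
\end{equation}
where
\begin{align*}
c_1&:=\frac{md}{4}\,(m+d+1),\\
c_2&:=\frac{md}{24}\,\big(13-2d^2-3d(m-3)+9m-2m^2\big),\\
c_3&:=\frac{md}{24}\,\big(26+d^3+2d^2(m-3)+11m-6m^2+m^3+d(11-9m+2m^2)\big).
\end{align*}
\end{theorem}

The univariate case is treated in \citet{Ouimet2022b}. Our proof also explains the polynomials $c_1,c_2,c_3$: they are the first three coefficients, in powers of $\nu^{-1}$, of
\[
\frac{md}{2}\Big\{\log\frac{z}{\nu-2}-\frac{m^2+d^2-5}{24z^2}\Big\},
\qquad z=\nu+\frac{m+d-3}{2}.
\]
Shifting the large parameter so that terms cancel is a familiar device for ratios of gamma functions; see \citet{Box1949} and \citet{Fields1966}.

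The next result contains Theorem~2 of \citet{Ouimet2022a}, which is \eqref{eq:metrics} for $\nu\to\infty$ with an unspecified universal constant $C$.

\begin{theorem}[Probability metric bounds]\label{thm:metric}
For all $d,m\in\N$, all $\Sigma,\Omega$ and all $\nu>2$,
\begin{equation}\label{eq:lower}
L_\nu(X)\ge-\varepsilon\quad\text{for every }X\in\R^{d\times m},
\qquad\text{where }\varepsilon:=\frac{2\,md\,\min(m,d)}{\nu-2}.
\end{equation}
Consequently, with $C=4$,
\begin{equation}\label{eq:metrics}
\mathrm{dist}(\PP,\QQ)\le\frac{C(md)^{3/2}}{\nu}
\qquad\text{and}\qquad
\mathcal{H}(\PP,\QQ)\le\sqrt{\frac{2C(md)^{3/2}}{\nu}}.
\end{equation}
Here $\mathcal{H}$ is the Hellinger distance, and $\mathrm{dist}$ is any one of the total variation, Kolmogorov, L\'evy, discrepancy and Prokhorov metrics.
\end{theorem}

The idea of controlling total variation by a one-sided bound on a density ratio is not ours. It appears in \citet{DiaconisFreedman1987} and is developed by \citet{DSW2021}, who apply it to the univariate Student distribution in their Section~4.4. The optimal constant for the distance from that distribution to the standard normal is due to \citet{Pinelis2015}, and \citet{IevlevShashkov2025} give bounds in the vector case. For matrices, \citet{LiZhangMao2021} obtain a rate of convergence through the Kullback--Leibler divergence, and \citet{GOR2026} bound the Wasserstein distance by Stein's method.

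\section{Proofs}\label{sec:proofs}

For $x>0$ and $y\ge0$, define
\[
\rho(x):=2\,\frac{\Gamma(\frac12(x+1))^2}{\Gamma(\frac12x)^2},
\qquad
\phi(y):=(\nu-2)\,y-(\nu+m+d-1)\log(1+y).
\]
By telescoping, the factor with index $j$ in \eqref{eq:T} equals $\prod_{i=0}^{m-1}\sqrt{\rho(\nu+i+j)/2}$. Also, the matrix $\Sigma^{-1}X\Omega^{-1}X^{\top}$ is similar to $\Delta_X\Delta_X^{\top}$. Substituting \eqref{eq:T} and \eqref{eq:normal} into \eqref{eq:L} therefore gives
\begin{equation}\label{eq:identity}
L_\nu(X)=c(\nu)+\frac12\sum_{k=1}^{d}\phi\Big(\frac{\lambda_k}{\nu}\Big),
\qquad
c(\nu):=\frac12\sum_{i=0}^{m-1}\sum_{j=0}^{d-1}\log\frac{\rho(\nu+i+j)}{\nu-2}.
\end{equation}
We expand this identity to prove Theorem~\ref{thm:local}, and we bound it from below to prove Theorem~\ref{thm:metric}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:local}]
For every $y\ge0$, the function $\log(1+y)$ differs from its Taylor polynomial of degree $n$ by at most $y^{n+1}$. Apply this with $n=4$ and $n=3$, respectively, to the two logarithms in
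\[
\phi(y)=\nu\{y-\log(1+y)\}-2y-(m+d-1)\log(1+y).
\]
Since $\lambda^4\le1+\lambda^5$, we get, uniformly in $\lambda\ge0$,
\begin{align*}
\frac12\,\phi\Big(\frac{\lambda}{\nu}\Big)
&=\nu^{-1}\Big\{\frac{\lambda^2}{4}-\frac{m+d+1}{2}\,\lambda\Big\}
+\nu^{-2}\Big\{-\frac{\lambda^3}{6}+\frac{m+d-1}{4}\,\lambda^2\Big\}\\
&\quad+\nu^{-3}\Big\{\frac{\lambda^4}{8}-\frac{m+d-1}{6}\,\lambda^3\Big\}
+\OO_{d,m}\Big(\frac{1+\lambda^5}{\nu^4}\Big).
\end{align*}
Summing over the eigenvalues yields all the trace terms in \eqref{eq:expansion}.

It remains to expand $c(\nu)$. Put $a:=m+d-3$ and $b:=m^2+d^2-5$, and center the indices by writing
\[
\nu+i+j-\frac12=z+u,
\qquad z:=\nu+\frac a2,
\qquad u:=\Big(i-\frac{m-1}{2}\Big)+\Big(j-\frac{d-1}{2}\Big).
\]
Inequality \eqref{eq:fine} of Lemma~\ref{lem:rho} gives $\log\rho(\nu+i+j)=\frac12\log((z+u)^2+\frac14)+\OO_{d,m}(\nu^{-4})$, so
\begin{align*}
\log\rho(\nu+i+j)
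&=\log(z+u)+\frac{1}{8(z+u)^2}+\OO_{d,m}(\nu^{-4})\\
&=\log z+\frac uz-\frac{u^2-\frac14}{2z^2}+\frac{u^3-\frac34u}{3z^3}+\OO_{d,m}(\nu^{-4}).
\end{align*}
Now average over the $md$ pairs $(i,j)$. Then $u$ is a sum of two independent centered discrete uniform variables. Its odd powers average to zero, and $u^2-\frac14$ averages to $\frac{m^2-1}{12}+\frac{d^2-1}{12}-\frac14=\frac{b}{12}$. Hence
\begin{align*}
c(\nu)
&=\frac{md}{2}\Big\{\log\frac{\nu+a/2}{\nu-2}-\frac{b}{24(\nu+a/2)^2}\Big\}+\OO_{d,m}(\nu^{-4})\\
&=md\,\Big\{\frac{a+4}{4\nu}+\frac{48-3a^2-b}{48\nu^2}+\frac{64+a(a^2+b)}{48\nu^3}\Big\}+\OO_{d,m}(\nu^{-4}).
\end{align*}
The three coefficients are $c_1,c_2,c_3$, because $a+4=m+d+1$ and
\begin{align*}
\tfrac12(3a^2+b)&=2m^2+3md+2d^2-9m-9d+11,\\
\tfrac12a(a^2+b)&=(m+d-3)(m^2+md+d^2-3m-3d+2)\\
&=m^3+2m^2d+2md^2+d^3-6m^2-9md-6d^2+11m+11d-6.\qedhere
\end{align*}
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:metric}]
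Let $p:=\min(m,d)$, $q:=\max(m,d)$, $s:=m+d+1$ and
\[
f(v):=\log\Big(1+\frac{v}{\nu-2}\Big),\qquad v\ge0.
\]
The function $f$ is increasing, and $\rho(x)\ge x-1$ by \eqref{eq:rough}. Dropping the index with the shorter range, we find
\[
2c(\nu)\ge\sum_{i=0}^{m-1}\sum_{j=0}^{d-1}f(i+j+1)
\ge p\sum_{k=1}^{q}f(k)\ge p\int_0^q f(v)\,\rd v.
\]
The function $\phi$ is convex and its derivative vanishes at $s/(\nu-2)$, so
\[
\min_{y\ge0}\phi(y)=s-(\nu-2+s)f(s)=-\int_0^s f(v)\,\rd v.
\]
At most $p$ of the eigenvalues are nonzero, and $\phi(0)=0$. Thus \eqref{eq:identity} and $f(v)\le v/(\nu-2)$ give
\[
L_\nu(X)\ge-\frac p2\int_q^s f(v)\,\rd v
\ge-\frac{p\,(s-q)(s+q)}{4(\nu-2)}
\ge-\frac{2p^2q}{\nu-2}=-\varepsilon,
\]
where we used $s-q\le2p$ and $s+q\le4q$. This is \eqref{eq:lower}.

It follows that $\QQ(B)-\PP(B)\le(1-e^{-\varepsilon})\,\QQ(B)\le\min(1,\varepsilon)$ for every Borel set $B$. Applying this to the complement of $B$ as well, we obtain
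\[
\delta:=\sup_B|\PP(B)-\QQ(B)|\le\min(1,\varepsilon)\le\frac{4(md)^{3/2}}{\nu}.
\]
The last inequality is trivial for $\nu\le4$, and for $\nu>4$ it follows from $\nu-2\ge\nu/2$ and $p\le\sqrt{md}$. The Kolmogorov, L\'evy, discrepancy and Prokhorov distances are at most the total variation distance $\delta$, directly from their definitions. Finally,
\[
\mathcal{H}(\PP,\QQ)^2=\int(e^{L_\nu/2}-1)^2\,\rd\QQ\le\int|e^{L_\nu}-1|\,\rd\QQ=2\delta.\qedhere
\]
\end{proof}

\appendix

\section{Technical computations}\label{sec:technical}

The two approximations of $\rho$ used above are classical. The first is a case of the inequality of \citet{Wendel1948}. The second is a form of $\Gamma(w+1)/\Gamma(w+\frac12)\approx(w^2+\frac w2+\frac18)^{1/4}$; see \citet{Frame1949} and \citet{Mortici2010}. We derive them from a functional equation that goes back to Wallis and Brouncker, together with \eqref{eq:Germain}, which is Sophie Germain's identity.

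\begin{lemma}\label{lem:rho}
For every $x>0$,
\begin{gather}
x-1\le\rho(x)\le x,\label{eq:rough}\\
0\le\log\frac{(x-\frac12)^2+\frac14}{\rho(x)^2}\le\frac{1}{4x^4}.\label{eq:fine}
\end{gather}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:rho}]
The relation $\Gamma(\frac x2+1)=\frac x2\,\Gamma(\frac x2)$ gives
\[
\rho(x)\,\rho(x+1)=x^2.
\]
The Cauchy--Schwarz inequality in Euler's integral gives $\Gamma(\frac{x+1}{2})^2\le\Gamma(\frac x2)\,\Gamma(\frac x2+1)$, that is, $\rho(x)\le x$. Then $\rho(x)=x^2/\rho(x+1)\ge x^2/(x+1)\ge x-1$, which proves \eqref{eq:rough}.

Let $r(x)$ be the logarithm in \eqref{eq:fine}. By \eqref{eq:Germain} and the functional equation,
\[
r(x)+r(x+1)=\log\frac{x^4+\frac14}{x^4}=:h(x).
\]
By \eqref{eq:rough}, $r(x)\to0$ as $x\to\infty$, so $r(x)=h(x)-h(x+1)+h(x+2)-\cdots$. Since $h$ is positive and decreasing, $0\le r(x)\le h(x)\le1/(4x^4)$.
\end{proof}

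\end{document}
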